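# The QCR bound under balanced flow constraints: a tight √(log n) ratio for maximizing a squared distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The QCR method gives a 0-1 quadratic program with linear equality constraints an equivalent convex objective, whose root bound is the value of a semidefinite program. When a squared Euclidean distance is maximized without constraints, this bound is within a factor $\pi/2$ of the optimum. We ask what remains of this guarantee under flow conservation constraints that are balanced, that is, satisfied by the center of the cube. We prove that the worst ratio with $n$ variables is $\Theta(\sqrt{\log n})$. Thus no constant guarantee survives, but the classical $O(\log n)$ estimate is not tight either. The upper bound follows from a Grothendieck inequality for circulations. It extends to indefinite objectives, with the gap measured against the range of the objective on the continuous relaxation. The improvement depends on the network structure: for balanced totally unimodular constraints, the ratio can reach order $\log n/\log\log n$.

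**Keywords:** Quadratic 0-1 programming, Convex reformulation, Semidefinite programming, Network flows, Grothendieck inequality, Random walks.

## 1 Introduction

We study the program

$$(QP):\quad \text{Min}\ \{g(x)=x^tQx+c^tx+c_0:\ Ax=b,\ x\in\{0,1\}^n\},$$

where $Q$ is symmetric, with no restriction on its diagonal. Let $\mathrm{opt}$ be its value and let $\overline X=\{x\in[0,1]^n:Ax=b\}$.

The QCR method of Billionnet, Elloumi and Plateau [4] convexifies $g$ by adding multiples of $x_i^2-x_i$ and of the products $x_i(Ax-b)_k$. Let $\beta$ be the supremum of the bounds obtained by minimizing such a convex function over $\overline X$. By [4, Theorem 1], if $(QP)$ is feasible, $\beta$ is the value of

$$(SDQP):\quad \text{Min}\ \{\langle Q,X\rangle+c^tx+c_0:\ X_{ii}=x_i\ \forall i,\ \ Ax=b,\ \ AX=bx^t,\ \ X\succeq xx^t\}.$$

The constraints $AX=bx^t$ are the distinctive feature of QCR. The method has been extended to mixed-integer programs [5], and the degeneracy of such relaxations is studied in [9]. This paper concerns the quality of the bound.

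Call $g$ a *distance objective* if $g(x)=-\|Mx-q\|^2$ for some matrix $M$ and vector $q$. The maximum cut problem with nonnegative weights has such an objective. Without constraints, Nesterov's theorem [13] gives $|\beta|\le\frac\pi2|\mathrm{opt}|$. Bounds for indefinite objectives follow from Grothendieck's inequality and its variants (see [1], [14]).

The three problems tested in [4] are densest subgraph, graph bisection and task allocation. All three have *network constraints*: up to row signs and a redundant row, $A$ is the node-arc incidence matrix of a directed multigraph, and $b$ is integral. We call constraints *balanced* if $b=\frac12A\mathbf 1$, as in the equicut problem. Balanced network constraints describe the Eulerian orientations of a graph, and $\overline X$ is then integral and centrally symmetric.

Does a constant guarantee hold for these constraints? The best general estimate we know is $O(\log n)$, which follows from Nemirovski, Roos and Terlaky [12]. We have found no earlier unbounded ratio for balanced flows, and no improvement of the logarithm. Table 1 gives the answer.

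**Table 1:** Worst value of $\beta/\mathrm{opt}$ for distance objectives with at most $n$ variables

| Constraints ($b$ integral) | Worst ratio | Reference |
|---|---|---|
| none | at most $\pi/2$ | [13] |
| balanced, network | $\Theta(\sqrt{\log n})$ | Theorems 1 and 3 |
| balanced, totally unimodular | $\Omega(\log n/\log\log n)$ and $O(\log n)$ | Theorem 4 and [12] |

Several tools come from elsewhere. Grothendieck inequalities for subspaces of $L_\infty$ are a classical subject, Bourgain's theorem on the disc algebra [6] being a prominent case. The connection between network problems and Lipschitz extension is developed in [11]. Our upper bound combines Markov chain smoothing, in the spirit of Ball [2], with the entropy method for harmonic functions [3]. Our lower bound uses the dual network of a hyperplane arrangement, which Sullivan [15] used to approximate minimal hypersurfaces.

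Section 2 proves the upper bound. Section 3 constructs the bad instances. Section 4 concludes.

## 2 The QCR gap under network constraints

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1.** *Let $(QP)$ have $n\ge2$ variables and network constraints. Assume that $\overline X$ contains a point of $[\gamma,1-\gamma]^n$, where $\gamma>0$. Then, for every quadratic $g$,*

$$\mathrm{opt}-\beta\le C\gamma^{-2}\sqrt{\log n}\,\Big(\max_{\overline X}g-\min_{\overline X}g\Big).$$

*For a distance objective, $|\beta|\le C\gamma^{-2}\sqrt{\log n}\,|\mathrm{opt}|$. For balanced constraints one can take $\gamma=1/2$.*

Let $G=(V,E)$ be a directed multigraph. For a function $\psi$ on $V$ and an arc $e=(v,w)$, write $d\psi_e=\psi(w)-\psi(v)$. A *circulation* is a real or vector-valued family $(F_e)$ such that $\sum_eF_e\,d\psi_e=0$ for all real $\psi$. Let $K$ be the set of real circulations with all $|y_e|\le1$. For a matrix $B$ indexed by the arcs, put

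$$\|B\|_K=\max_{y,y'\in K}y^tBy',\qquad \|B\|_*=\sup\sum_{e,e'}B_{ee'}\langle F_e,F'_{e'}\rangle .$$

The supremum is over circulations $F,F'$ with values in the unit ball of a Euclidean space of any dimension.

**Theorem 2.** *If $G$ has at most $n$ arcs, $n\ge2$, then $\|B\|_*\le C\sqrt{\log n}\,\|B\|_K$ for every $B$.*

*Proof of Theorem 1 from Theorem 2.* Let $\omega=\max_{\overline X}g-\min_{\overline X}g$, and let $x^0$ be the given point. For $y\in K$, both points $x^0\pm\gamma y$ lie in $\overline X$. The second difference of $g$ therefore gives $\gamma^2|y^tQy|\le\omega$. By polarization, $\|Q\|_K\le2\omega/\gamma^2$.

Let $(x,X)$ be feasible for $(SDQP)$, and write $X=xx^t+UU^t$. The constraints give $AUU^t=0$, hence $AU=0$. Row $i$ of $U$ has squared norm $x_i-x_i^2$, so $x\in\overline X$ and the rows of $2U$ form a circulation in the unit ball. The objective value is thus

$$g(x)+\langle Q,UU^t\rangle\ge\min_{\overline X}g-\tfrac14\|Q\|_* .$$

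Since $\overline X$ is integral and nonempty, $(QP)$ is feasible and $\mathrm{opt}\le\max_{\overline X}g$. The first claim now follows from Theorem 2. A distance objective is concave and nonpositive, so $\min_{\overline X}g=\mathrm{opt}$ and $\omega\le|\mathrm{opt}|$. This gives the second claim. $\square$

The rest of this section proves Theorem 2. Since $n$ is only an upper bound on the number of arcs, we may assume it is large. Put

$$s=\sqrt{\log n},\qquad \Lambda=\exp(s).$$

Every fixed power of $s$ is $o(\Lambda)$, and every fixed power of $\Lambda$ is $o(n)$.

Let $\xi$ be a standard Gaussian vector in a Euclidean space $\mathcal H$. All random variables below are Borel functions of $\xi$, and $\|\cdot\|_2$ is their $L^2$ norm. If $f$ is centered Gaussian with variance at most 1, then $\mathbb E(|f|-\sigma)_+^2\le\exp(-\sigma^2/2)$ for $\sigma\ge0$. Hence every random variable $\theta\in L^2$ satisfies

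$$\mathbb E|f\theta|\le\sigma\,\mathbb E|\theta|+\exp(-\sigma^2/4)\,\|\theta\|_2. \tag{1}$$

### 2.1 Smoothing a bounded random potential

The function $Y$ in the next lemma has increments $O(s)$ by (1). The lemma reduces this to $O(\sqrt s)$ on average, through a small perturbation of $Y$. The idea is that, at a suitable time scale, the increments of the smoothed function lie locally near a subspace of dimension $O(s)$.

**Lemma 1.** *Consider a multigraph with $m\le4n^3$ arcs and no isolated node. Let $\psi$ be a random real function on its nodes, with $|\psi|\le R:=n^2$ and $\mathbb E|d\psi_e|\le1$ for all $e$. Put $Y(v)=\mathbb E[\psi(v)\xi]$. Then there is $Z:V\to\mathcal H$ such that*

$$\max_v\|Z(v)-Y(v)\|\le R\Lambda^{-10},\qquad \sum_e\|dZ_e\|\le C\sqrt s\,m .$$

*Proof.* Let $P$ be the simple random walk on the underlying undirected graph, with stationary measure $\pi(v)=\deg(v)/2m$. Let $P_\tau=\exp(\tau(P-I))$, with entries $p_\tau(v,z)$. For a family $(h_e)$ indexed by the arcs, set $\|h\|_E^2=\frac1{2m}\sum_e\|h_e\|^2$. Put

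$$Y_\tau=P_\tau Y,\qquad \mathcal E_\tau=\|dY_\tau\|_E^2=\langle Y_\tau,(I-P)Y_\tau\rangle_\pi .$$

By the spectral theorem, $\mathcal E_\tau$ is nonincreasing and $P_\tau$ does not increase $\|d\cdot\|_E$. Moreover, for $t\le T$ and any function $h$ on $V$,

$$\|dY_t-dY_T\|_E^2\le\mathcal E_t-\mathcal E_T,\qquad \|dP_Th\|_E\le T^{-1/2}\max_v\|h(v)\|. \tag{2}$$

*Step 1: crude bounds.* Inequality (1) with $\sigma^2=8s^2$ gives $\|dY_e\|\le Cs$. Hence $\mathcal E_0\le Cs^2$.

The Carne–Varopoulos inequality [7] states that

$$P^j(v,z)\le2\sqrt{\pi(z)/\pi(v)}\,\exp(-\mathrm{dist}(v,z)^2/2j).$$

As the graph has polynomial size, summing over $z$ bounds the fourth moment of the distance after $j$ steps by $Cj^2s^4$. Averaging over a Poisson number of steps gives, for $\tau\ge1$ and all $v$,

$$\sum_zp_\tau(v,z)\|Y(z)-Y(v)\|^4\le C\tau^2s^8. \tag{3}$$

In particular,

$$\|Y_\tau(v)-Y(v)\|\le Cs^2\sqrt\tau,\qquad \|(dY_\tau)_e\|\le Cs^2\sqrt\tau. \tag{4}$$

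*Step 2: choice of the time.* For $e=(v,w)$, let

$$J_e(T)=\sum_z\frac{(p_T(w,z)-p_T(v,z))^2}{p_T(w,z)+p_T(v,z)},$$

where $z$ ranges over the component of $e$. The entropy

$$H(T)=-\sum_{v,z}\pi(v)p_T(v,z)\log p_T(v,z)$$

lies between $0$ and $\log|V|\le4s^2$. The function $p_T(\cdot,z)$ solves the heat equation, and $(a-a')\log(a/a')\ge2(a-a')^2/(a+a')$ for $a,a'>0$. Therefore

$$H'(T)=\frac1{2m}\sum_e\sum_z d\big(p_T(\cdot,z)\big)_e\;d\big(\log p_T(\cdot,z)\big)_e\ \ge\ \frac1m\sum_eJ_e(T).$$

Choose $T\in[R^2\Lambda^{-22},R^2\Lambda^{-21}]$ with $\log T$ uniform on this interval of length $s$, and put $t=T/s^{20}\ge1$. The mean of $\frac T{2m}\sum_eJ_e(T)$ is at most $2s$. By monotonicity of $\mathcal E$, the mean of the nonnegative quantity $\log\frac{1+\mathcal E_t}{1+\mathcal E_T}$ is at most

$$\frac{20\log s\cdot\log(1+Cs^2)}{s}=o(1).$$

By Markov's inequality, we can fix $T$ such that

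$$\frac1{2m}\sum_eJ_e\le\frac{8s}T,\qquad \mathcal E_t-\mathcal E_T\le\frac{1+\mathcal E_T}{100}, \tag{5}$$

where $J_e=J_e(T)$. We will show that $\mathcal E_T\le Cs$.

*Step 3: local covariance matrices.* Write $a^{\otimes2}=aa^t$. For a node $v$ and an arc $e=(v,w)$, define

$$\Sigma_v=\sum_zp_T(v,z)\,(Y(z)-Y(v))^{\otimes2},\qquad \Sigma_e=\sum_z\frac{p_T(v,z)+p_T(w,z)}2\,(Y(z)-Y(v))^{\otimes2}.$$

Put $\lambda=300T$ and $\Pi_v=\Sigma_v(\Sigma_v+\lambda I)^{-1}$, and define $\Pi_e$ from $\Sigma_e$ in the same way. We need three estimates. Below, $\|\cdot\|_F$ is the Frobenius norm.

First, by (5),

$$\sum_v\pi(v)\operatorname{tr}\Sigma_v=2\langle Y,(I-P_T)Y\rangle_\pi=2\int_0^T\mathcal E_{\tau/2}\,d\tau\le2T\mathcal E_t+4t\mathcal E_0\le3T(1+\mathcal E_T).$$

Since $\|\Pi_v\|_F^2\le\operatorname{tr}\Sigma_v/\lambda$, this gives

$$\sum_v\pi(v)\|\Pi_v\|_F^2\le\frac{1+\mathcal E_T}{100}. \tag{6}$$

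Second, we have

$$(dY_T)_e=\sum_z(p_T(w,z)-p_T(v,z))(Y(z)-Y(v)).$$

The Cauchy–Schwarz inequality gives $(dY_T)_e^{\otimes2}\preceq2J_e\Sigma_e$. Also $(I-\Pi_e)\Sigma_e(I-\Pi_e)\preceq\frac\lambda4I$. Thus $\|(I-\Pi_e)(dY_T)_e\|^2\le\lambda J_e/2$, and (5) gives

$$\big\|\big((I-\Pi_e)(dY_T)_e\big)_e\big\|_E^2\le Cs. \tag{7}$$

Third, Cauchy–Schwarz and (3) give $\|\Sigma_e-\Sigma_v\|_F\le Cs^4T\sqrt{J_e}$. The matrices $\Sigma_w-\Sigma_v$ and $2(\Sigma_e-\Sigma_v)$ differ only by the change of center from $Y(v)$ to $Y(w)$ in $\Sigma_w$. By Step 1, this change has Frobenius norm at most $Cs^3\sqrt T$. By the resolvent identity, the map $\Sigma\mapsto\Sigma(\Sigma+\lambda I)^{-1}$ is $\lambda^{-1}$-Lipschitz in Frobenius norm on positive semidefinite matrices. Hence

$$\delta_e:=\|\Pi_w-\Pi_v\|_F+\|\Pi_e-\Pi_v\|_F\le Cs^4\big(\sqrt{J_e}+T^{-1/2}\big).$$

By (5), it follows that

$$\|\delta\|_E\le Cs^5/\sqrt T. \tag{8}$$

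*Step 4: a comparison function.* Let $\sigma=10\sqrt s$. Let $\zeta_v$ be the projection of $\Pi_v\xi$ onto the centered ball of radius $\|\Pi_v\|_F+\sigma$, and let $\eta_v=\Pi_v\xi-\zeta_v$. The function $\|\Pi_v\xi\|$ is 1-Lipschitz in $\xi$, with mean at most $\|\Pi_v\|_F$. Gaussian concentration therefore gives

$$\mathbb P(\eta_v\ne0)\le\Lambda^{-50},\qquad \mathbb E\|\eta_v\|\le\Lambda^{-50}.$$

The residual of the projection onto a ball is 1-Lipschitz in the point and in the radius. So $\|d\eta_e\|\le\|(\Pi_w-\Pi_v)\xi\|+\delta_e$. Moreover $d\eta_e=0$ outside an event of probability $2\Lambda^{-50}$. By Cauchy–Schwarz,

$$\mathbb E\|d\eta_e\|\le3\delta_e\Lambda^{-25}. \tag{9}$$

Define

$$\Psi(v)=Y_t(v)+\Pi_v(Y(v)-Y_t(v))-\mathbb E[\psi(v)\eta_v].$$

Since $\Pi_v\,dY_e=\mathbb E[d\psi_e\,\Pi_v\xi]$, for $e=(v,w)$ we have

$$d\Psi_e=(I-\Pi_v)(dY_t)_e+\mathbb E[d\psi_e\,\zeta_v]+(\Pi_w-\Pi_v)(Y-Y_t)(w)-\mathbb E[\psi(w)\,d\eta_e].$$

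In the first term, replace $\Pi_v$ by $\Pi_e$, and then $Y_t$ by $Y_T$. In the second, use $\mathbb E|d\psi_e|\le1$. With (4) and (9), we obtain

$$\|d\Psi_e\|\le\|(I-\Pi_e)(dY_T)_e\|+\|(dY_t-dY_T)_e\|+\|\Pi_v\|_F+\sigma+C\delta_e\big(s^2\sqrt t+R\Lambda^{-25}\big).$$

We have $R/\sqrt T\le\Lambda^{11}$. By (8), the last term therefore has $\|\cdot\|_E$-norm at most $C(s^{-3}+s^5\Lambda^{-14})\le1$. Using (2) and (5)–(7) for the other terms,

$$\|d\Psi\|_E\le C\sqrt s+\tfrac15\sqrt{1+\mathcal E_T}.$$

Also, $\|Y(v)-\Psi(v)\|\le Cs^2\sqrt t+R\Lambda^{-50}\le\sqrt T$ for all $v$. So (2) gives

$$\sqrt{\mathcal E_T}\le\|dP_T\Psi\|_E+\|dP_T(Y-\Psi)\|_E\le C\sqrt s+\tfrac15\sqrt{1+\mathcal E_T}+1 .$$

Hence $\mathcal E_T\le Cs$.

Take $Z=Y_T$. By (4), $\|Z(v)-Y(v)\|\le Cs^2R\Lambda^{-21/2}\le R\Lambda^{-10}$. The bound on $\sum_e\|dZ_e\|$ follows from Cauchy–Schwarz. $\square$

Call $f$ a *unit Gaussian circulation* if $f_e=\langle F_e,\xi\rangle$, where $F$ is a circulation with values in the unit ball of $\mathcal H$.

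**Lemma 2.** *Let $f$ be a unit Gaussian circulation on a multigraph with at most $2n$ arcs, and let $E'\subseteq E$. If $\psi$ is a random function on $V$ with $|\psi|\le R$, then*

$$\Big|\mathbb E\sum_{e\in E'}f_e\,d\psi_e\Big|\le C\sqrt s\,\Big(\sum_{e\in E'}\mathbb E|d\psi_e|+\frac Rn\Big)+2R\Lambda^{-10}|E\setminus E'|.$$

*Proof.* By homogeneity, assume $R=n^2$. Subdivide each $e\in E'$ into $\max(1,\lceil\mathbb E|d\psi_e|\rceil)$ arcs, and interpolate $\psi$ linearly. The resulting graph has $m\le4n^3$ arcs, and $m\le\sum_{E'}\mathbb E|d\psi_e|+2R/n$.

Let $Y$ and $Z$ be given by Lemma 1, with $Z=Y$ at nodes not incident with $E'$. Since $F$ is a circulation,

$$\mathbb E\sum_{E'}f_e\,d\psi_e=\sum_{E'}\langle F_e,dY_e\rangle=\sum_{E'}\langle F_e,dZ_e\rangle-\sum_{E\setminus E'}\langle F_e,d(Y-Z)_e\rangle .$$

The two sums on the right have absolute values at most $C\sqrt s\,m$ and $2R\Lambda^{-10}|E\setminus E'|$. $\square$

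### 2.2 From bounded potentials to arbitrary costs

For $a\in\mathbb R^E$, linear programming duality gives

$$\nu(a):=\max_{y\in K}\sum_ey_ea_e=\min_\phi\sum_e|a_e-d\phi_e| .$$

For a square-integrable random $a$, the Hahn–Banach theorem similarly gives

$$\nu_2(a):=\sup_h\mathbb E\sum_eh_ea_e=\inf_\Phi\sum_e\|a_e-d\Phi_e\|_2 .$$

Here $h$ ranges over random circulations with all $\|h_e\|_2\le1$, and $\Phi$ over square-integrable random functions on $V$.

**Lemma 3.** *Let $f$ be a unit Gaussian circulation on a multigraph with at most $n$ arcs. Every square-integrable random $a$ satisfies*

$$\mathbb E\sum_ef_ea_e\le C\sqrt s\ \mathbb E\,\nu(a)+\Lambda^{-1/4}\nu_2(a).$$

*Proof.* Subtracting $d\Phi$ from $a$ changes neither $\sum f_ea_e$ nor $\nu(a)$. It is therefore enough to prove the inequality with $\sum_e\|a_e\|_2$ in place of $\nu_2(a)$. Normalize this sum to $n/2$.

Choose $\phi$ measurably so that $r=a-d\phi$ satisfies $\sum|r_e|=\nu(a)\le\sum|a_e|$. Subdivide each arc into $\max(1,\lceil\|a_e\|_2+\mathbb E|r_e|\rceil)$ arcs. Split $a_e$ and $r_e$ equally among them, copy $f_e$, and interpolate $\phi$. There are now at most $2n$ arcs, and

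$$\|a_e\|_2+\mathbb E|r_e|\le1,\qquad\text{hence}\qquad\mathbb E|d\phi_e|\le1 .$$

*Step 1: partitions.* We use the region-growing lemma (see [10]). For $0<\theta\le1$, the nodes of a graph with $m$ edges can be partitioned into clusters of diameter $O(\theta^{-1}\log(m+1))$, with at most $\theta m$ edges between clusters.

Let $\ell\le s+2$ be the least integer with $\Lambda^\ell\ge2n$. For $1\le j<\ell$, take a partition into clusters of diameter at most $\Lambda^{j+1}$, cutting at most $n\Lambda^{-j}$ arcs. At level $\ell$, take the connected components, which satisfy the same diameter bound.

Choose a center in every cluster, and let $c_j(v)$ be the center for $v$ at level $j$. Let $E_j$ be the set of arcs cut at no level $i\ge j$. Then

$$E_1\subseteq\dots\subseteq E_\ell=E,\qquad |E\setminus E_j|\le2n\Lambda^{-j}.$$

*Step 2: decomposition of $\phi$.* Let $I_j(v)$ be the interval with center $\phi(c_j(v))$ and radius $\Lambda^{j+2}$. Start from $\phi_{\ell+1}=\phi$. For $j=\ell,\dots,1$, let $\phi_j(v)$ be the point of $I_j(v)$ nearest to $\phi_{j+1}(v)$, and put $\psi_j=\phi_{j+1}-\phi_j$.

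Let $j(e)$ be the least $j$ with $e\in E_j$, and set $\hat r_e=a_e-(d\phi_{j(e)})_e$. The two ends of $e$ use the same interval at every level $j\ge j(e)$. Projection onto an interval and its residual are both nondecreasing maps. So all terms on the right of

$$d\phi_e=(d\phi_{j(e)})_e+\sum_{j\ge j(e)}(d\psi_j)_e$$

have the sign of $d\phi_e$ or vanish. It follows that

$$|\hat r_e|+\sum_{j\ge j(e)}|(d\psi_j)_e|\le|r_e|+2|a_e| .$$

If $\phi(v)\in I_j(v)$ for all $j$ and both ends $v$ of $e$, the left side equals $|r_e|$. Since $\mathbb E|\phi(v)-\phi(c_j(v))|\le\Lambda^{j+1}$, this condition fails with probability at most $2\ell/\Lambda$. By Cauchy–Schwarz,

$$\mathbb E|\hat r_e|+\sum_{j\ge j(e)}\mathbb E|(d\psi_j)_e|\le\mathbb E|r_e|+2\sqrt{2\ell/\Lambda}. \tag{10}$$

As $f$ is a circulation, $\sum_Ef\,d\phi=\sum_Ef\,d\psi_\ell=0$. Hence

$$\sum_ef_ea_e=\sum_ef_e\hat r_e-\sum_{j<\ell}\ \sum_{e\in E_j}f_e(d\psi_j)_e. \tag{11}$$

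*Step 3: the bounded potentials.* Let $j<\ell$. On each component of $(V,E_j)$, the function $\phi_{j+1}$ stays in one interval of length $2\Lambda^{j+3}$, and $\psi_j$ is a 1-Lipschitz function of $\phi_{j+1}$. Subtract from $\psi_j$ its value at one fixed node of each component. This does not change its differences on $E_j$, and Lemma 2 applies with $R=2\Lambda^{j+3}$. Since $\Lambda^j<2n$,

$$\Big|\mathbb E\sum_{E_j}f_e(d\psi_j)_e\Big|\le C\sqrt s\sum_{E_j}\mathbb E|(d\psi_j)_e|+C\sqrt s\,\Lambda^3+8n\Lambda^{-7}.$$

The last two terms, summed over $j$, are at most $n/\Lambda$.

*Step 4: the remainder.* We have $\|\hat r_e\|_2\le1+2\Lambda^{j(e)+2}$. For $e\in E_1$, inequality (1) with $\sigma^2=16s$ gives

$$\mathbb E|f_e\hat r_e|\le4\sqrt s\,\mathbb E|\hat r_e|+3/\Lambda .$$

There are at most $2n/\Lambda$ other arcs. For each of them, $\|\hat r_e\|_2\le n^2$, and $\mathbb E|\hat r_e|\le3$ by (10). So (1) with $\sigma^2=8s^2$ gives $\mathbb E|f_e\hat r_e|\le10s$.

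Insert these estimates in (11) and apply (10):

$$\mathbb E\sum_ef_ea_e\le C\sqrt s\ \mathbb E\,\nu(a)+Cn\sqrt{s\ell/\Lambda}+Cns/\Lambda .$$

For large $n$, the last two terms total at most $\frac n2\Lambda^{-1/4}$. $\square$

*Proof of Theorem 2.* Let $L=C\sqrt s$ and $\varepsilon=\Lambda^{-1/4}$ be the coefficients in Lemma 3. Take $F,F'$ as in the definition of $\|B\|_*$, and let $f,f'$ be the associated unit Gaussian circulations. Then

$$\sum B_{ee'}\langle F_e,F'_{e'}\rangle=\mathbb E\,f^tBf' .$$

A random circulation with all $\|h_e\|_2\le1$ is itself a circulation in the unit ball of a finite-dimensional subspace of $L^2$. Hence $\nu_2(Bh)$ and $\nu_2(B^th)$ are at most $\|B\|_*$ for every such $h$.

Choose a random $y\in K$ with $y^tBf'=\nu(Bf')$. Apply Lemma 3 to $(f,Bf')$, and then to $(f',B^ty)$:

$$\mathbb E\,f^tBf'\le L\,\mathbb E\,y^tBf'+\varepsilon\|B\|_*\le L^2\|B\|_K+(L+1)\varepsilon\|B\|_* .$$

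For large $n$, $(L+1)\varepsilon\le\frac12$. Taking the supremum over $F,F'$ gives $\|B\|_*\le2L^2\|B\|_K\le Cs\|B\|_K$. $\square$

**Example.** Some dependence on $\gamma$ is necessary in Theorem 1. Take the single constraint $\sum x_i=1$ with $n$ even. Let $g(x)=-(\epsilon^tx)^2$, where $\epsilon\in\{\pm1\}^n$ has sum zero. Then $\mathrm{opt}=-1$. The point $x=\mathbf 1/n$, $X=xx^t+\frac{n-1}{n^2}\epsilon\epsilon^t$ is feasible for $(SDQP)$, so $\beta\le-(n-1)$.

## 3 Worst-case instances

Both constructions use the following observation. Let $A$ be totally unimodular, let $b=\frac12A\mathbf 1$ be integral, and take $g(x)=-\|M(2x-\mathbf 1)\|^2$. Suppose that a matrix $F$ has rows of norm 1 and satisfies $AF=0$. Then

$$x=\tfrac12\mathbf 1,\qquad X=\tfrac14(\mathbf 1\mathbf 1^t+FF^t) \tag{12}$$

is feasible for $(SDQP)$, with value $-\|MF\|_F^2$. If $MF\ne0$, integrality of $\overline X$ gives $\mathrm{opt}<0$ and

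$$\frac\beta{\mathrm{opt}}\ge\frac{\|MF\|_F^2}{\max\{\|My\|^2:Ay=0,\ \|y\|_\infty\le1\}}. \tag{13}$$

To obtain rows of norm exactly 1, we use one extra coordinate. For $w\in\mathbb R^k$ with $\|w\|\le1$, the vectors $w^\pm=(w,\pm\sqrt{1-\|w\|^2})$ have norm 1 and sum to $(2w,0)$. We write $\mathbf e_i$ for the coordinate vectors.

### 3.1 The Eulerian orientation problem

**Theorem 3.** *For every $k\ge2$, there is an instance with balanced network constraints, at most $\exp(Ck^2)$ variables and a distance objective, such that $\mathrm{opt}<0$ and $\beta/\mathrm{opt}\ge k/12$. Consequently, the worst ratio for such instances with at most $n$ variables is $\Theta(\sqrt{\log n})$.*

*Proof.* Let $\mathcal N$ be the set of nonzero $v\in\mathbb Z^k$ with $\|v\|\le\frac52\sqrt k$. The unit cubes centered at these points lie in a ball of radius $3\sqrt k$, so $|\mathcal N|\le C^k$.

Consider all hyperplanes $\langle v,z\rangle\in\mathbb Z$ with $v\in\mathcal N$. They divide the torus $\mathbb R^k/\mathbb Z^k$ into convex cells. At most $C^k$ of these hyperplanes meet the unit cube. The number $N$ of facets of the decomposition is therefore at most $\exp(Ck^2)$.

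The network has one node for each cell. For a facet $\varphi$, let $a_\varphi$ be its $(k-1)$-dimensional area, and choose a unit normal $\nu_\varphi$. Join the two adjacent cells by $2m_\varphi$ parallel arcs in the direction $\nu_\varphi$, where $m_\varphi=\lceil Na_\varphi\rceil$. There are no loops, because all $2\mathbf e_i$ belong to $\mathcal N$. All degrees are even, so $b=\frac12A\mathbf 1$ is integral. Each facet lies in a unit cube and has area at most polynomial in $k$, so there are at most $\exp(Ck^2)$ arcs.

For $v\in\mathcal N$, let $\chi^v_e\in\{0,\pm1\}$ be the change of $\lfloor\langle v,z\rangle\rfloor$ when $z$ crosses the facet of $e$ in the direction of $e$. Define $M$ by

$$(My)_i=\langle\chi^{\mathbf e_i},y\rangle,\qquad i=1,\dots,k.$$

*The denominator of (13).* The function $\lfloor\langle v,z\rangle\rfloor-\sum_iv_i\lfloor z_i\rfloor$ is periodic and constant on cells. It is therefore a function on the nodes, and its differences are $\chi^v-\sum_iv_i\chi^{\mathbf e_i}$. For $y\in K$, this gives

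$$\langle v,My\rangle=\langle\chi^v,y\rangle .$$

The set $\{\langle v,z\rangle\in\mathbb Z\}$ has area $\|v\|$ in the torus, and only the arcs crossing it contribute. Hence

$$|\langle v,My\rangle|\le2(N\|v\|+N)\le4N\|v\| .$$

Given a unit vector $w$, round $2\sqrt k\,w$ to a nearest integer vector $v$. The rounding error is at most $\frac12\sqrt k$. So $v\in\mathcal N$ and $\langle v,w\rangle\ge\frac32\sqrt k\ge\frac35\|v\|$. Taking $w$ in the direction of $My$ yields $\|My\|\le\frac{20}3N$.

*The numerator of (13).* Put $w_\varphi=Na_\varphi\nu_\varphi/m_\varphi$, so that $\|w_\varphi\|\le1$. Assign $w_\varphi^+$ to half of the arcs of $\varphi$, and $w_\varphi^-$ to the other half. Their sum is $(2Na_\varphi\nu_\varphi,0)$. The area-weighted outer normals of a bounded convex cell sum to zero, so these rows form a circulation $F$.

The facets in $\{z_i\in\mathbb Z\}$ have total area 1. Row $i$ of $MF$ is thus $(2N\mathbf e_i,0)$, and $\|MF\|_F^2=4kN^2$.

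By (13), $\beta/\mathrm{opt}\ge9k/100\ge k/12$. The last assertion follows by taking $k$ of order $\sqrt{\log n}$ and using Theorem 1. $\square$

**Remark.** The point (12) also satisfies the inequalities $\max(0,x_i+x_j-1)\le X_{ij}\le\min(x_i,x_j)$. Adding them, as in [5], does not remove the gap.

### 3.2 The height function problem

We now require the variables to be differences of a potential. The instance is a discrete form of the way a normed space sits inside a space of Lipschitz functions (compare [8]). It shows that Theorem 1 does not extend to all totally unimodular matrices.

**Theorem 4.** *For balanced totally unimodular constraints with integral $b$, distance objectives and at most $n$ variables, the worst ratio $\beta/\mathrm{opt}$ is $\Omega(\log n/\log\log n)$ and $O(\log n)$.*

*Proof.* The upper bound is the classical one [12]. Define $K$ and $\|B\|_*$ using $\ker A$ in place of the circulations, and let $f,f'$ be the Gaussian vectors associated with $F,F'$. Then

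$$\mathbb E\,f^tBf'\le\|B\|_K\,\mathbb E\big[\|f\|_\infty\|f'\|_\infty\big]\le C\log n\,\|B\|_K .$$

The proof of Theorem 1 then applies.

For the lower bound, join every two points $v\ne w$ of $\{0,\dots,k\}^k$ by a new directed path with $2\lceil\|v-w\|\rceil$ arcs. The resulting graph is bipartite and has $\exp(O(k\log k))$ arcs.

Let $A$ be its fundamental cycle matrix for some spanning tree. This matrix is totally unimodular, and its kernel consists of the vectors $y=dh$. All cycles have even length, so $\frac12A\mathbf 1$ is integral.

For $y=dh$, let $(My)_i$ be the average of $(h(v+k\mathbf e_i)-h(v))/k$ over the points $v\in\{0,\dots,k-1\}^k$ with $v_i=0$. Extend $M$ linearly to all $y$.

If $\|y\|_\infty\le1$, then $h$ is 4-Lipschitz on the grid for the Euclidean distance. Extend it to a 4-Lipschitz function on $\mathbb R^k$. The mean gradient of the extension over $[0,k]^k$ has norm at most 4. Its $i$-th coordinate is the continuous version of the average defining $(My)_i$, so the two differ by at most $8\sqrt k/k$. Hence $\|My\|\le12$.

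On the path from $v$ to $w$, assign alternately the vectors $p^+$ and $p^-$, where $p=(w-v)/(2\lceil\|v-w\|\rceil)$. These rows have norm 1 and sum to $(w-v,0)$. They are therefore the differences of a vector potential equal to $(v,0)$ at each grid point $v$. Thus $AF=0$ and $\|MF\|_F^2=k$.

By (13), $\beta/\mathrm{opt}\ge k/144$. We can take $k$ of order $\log n/\log\log n$. $\square$

## 4 Conclusion

For distance objectives under balanced network constraints, the worst ratio between the QCR bound and the optimum has order exactly $\sqrt{\log n}$. The constant guarantee of the unconstrained case is therefore lost even when the feasible polytope is integral and centrally symmetric. Flow constraints still behave strictly better than general balanced totally unimodular constraints.

Our upper bound compares optimal values, and we do not claim a polynomial-time rounding algorithm attaining it. We also leave open the best dependence on $\gamma$ in Theorem 1 and the factor $\log\log n$ in Theorem 4.
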